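# The retrieval threshold of social network kernels on block networks

Claude

*Autonomous unpublished manuscript*

*Seuil de recherche des noyaux de réseaux sociaux sur les réseaux par blocs*

## Abstract

The social network kernel of Sahbi and Audibert ranks images by combining their descriptors with the links between them. It is defined by a variational problem and computed by a fixed-point iteration. Existing guarantees say when this iteration converges, but not how much the links can improve the ranking.

We answer this question for weighted block networks with polynomially many equal classes, homophily $\lambda\in(0,1)$, and random binary descriptors of polylogarithmic length. Let $\sigma$ be the descriptor signal, scaled so that the context-free kernel has threshold $\sigma=1$, and let $\tau$ be a parameter measuring the descriptor length. (i) If $\sigma+\max\{(1-\lambda)/\log(1/\lambda),\tau\}<1$, the precision of the top-ranked images tends to zero, simultaneously for all kernel parameters and all stable fixed points. (ii) If this quantity exceeds one, the original iteration, suitably tuned, converges to a Mercer kernel whose precision tends to one. (iii) Global minimizers of the variational problem never lower the context-free threshold in this model, whatever the parameters.

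## Résumé

Nous déterminons le seuil de précision du noyau de Sahbi et Audibert pour des réseaux pondérés par blocs, à nombreuses classes de même taille, et des descripteurs binaires aléatoires de longueur polylogarithmique. Sous ce seuil, tous les points fixes stables échouent. Au-dessus, l'itération d'origine, bien réglée, réussit. Dans ce modèle, les minimiseurs globaux n'abaissent jamais le seuil du noyau sans contexte.

**Keywords:** Kernel Design, Context-Dependent Similarity, Image Ranking, Block Models, Lower Bounds.

## 1. Introduction

Sahbi and Audibert (2009) proposed the social network kernel (SNK), under which two images are similar when their descriptors are close and their linked images are similar. They proved that, for a small context weight, their iteration converges to the unique minimizer of an energy, and that this minimizer is positive definite. In their experiments, precision grows with the context weight until convergence fails. This suggests that stronger convergence theorems would certify better rankings. Our goal is to find out how far this can go.

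### 1.1 Background and Motivations

SNK belongs to a family of context-dependent kernels (Sahbi et al., 2008, 2011), later developed into deep architectures (Jiu and Sahbi, 2019). Their theory concerns convergence and positive definiteness. For general softmax iterations, Wang (2026) obtained the sharp dimension-free spectral condition for a unique, globally attracting fixed point. We know of no earlier bound on the retrieval precision of these kernels.

Block models are a standard test for such questions. Kloumann et al. (2017) use them to explain the weights of personalized PageRank, and Deshpande et al. (2018) study inference from both links and descriptors. Baranwal et al. (2021) show that one graph convolution reduces the signal needed for linear separability by roughly the square root of the degree. Keriven (2022) shows that finite smoothing can help where repeated smoothing hurts.

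These analyses do not cover SNK. Its unknown is a distribution on pairs of images, its energy is nonconvex, and it can have many fixed points that break the symmetry between classes. A lower bound has to account for these too.

### 1.2 Goals and Contributions

We take a very favorable network: the weight of a link depends only on whether its ends belong to the same class, so the links reveal the classes exactly. There are $n$ images in $n^{\kappa+o(1)}$ equal classes, with $0<\kappa<1$. Descriptors are random binary codes of length $p$, where $\log n\ll p=O(\log^3n)$. Sections 2.2 and 3.1 define the homophily $\lambda$, the signal $\sigma$ and the length parameter $\tau$, which vanishes when $p=o(\log^3 n)$. Put
$$L(\lambda)=\frac{1-\lambda}{\log(1/\lambda)} .$$
With the best choice of parameters, the precision on any fixed number of top-ranked images behaves as follows.

| Kernel | Tends to 1 if | Tends to 0 if |
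|---|---|---|
| Context-free | $\sigma>1$ | $\sigma<1$ |
| Global minimizer | $\sigma>1$ | $\sigma<1$ |
| Best stable fixed point | $\sigma+\max\{L(\lambda),\tau\}>1$ | $\sigma+\max\{L(\lambda),\tau\}<1$ |
| First iterate | always | never |

In this model, three conclusions follow.

(i) For short descriptors ($\tau=0$), a stable SNK divides the required signal by at most $1/(1-L(\lambda))$, however large the classes are. This constant is sharp.

(ii) No convergence theorem that asserts uniqueness of the fixed point, or its global optimality, can certify a better threshold than the context-free one. This includes the theorems of Sahbi and Audibert (2009) and Wang (2026).

(iii) The limitation comes from requiring a stable fixed point, since a single step can rank perfectly.

The obstruction is popularity. The feedback that strengthens similarity within a class also makes a popular class more similar to every query. Stability limits the second effect, and with it the first.

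Section 2 gives deterministic bounds and Section 3 derives the thresholds. Section 4 discusses their scope and Section 5 concludes. Longer proofs are in the appendix.

## 2. Stable Similarities on Block Networks

### 2.1 Kernels and Fixed Points

Let $\mathbf D$ be the matrix of descriptor distances and $\mathbf P_\omega$ the weight matrix of the links of type $\omega$. Primes on matrices denote transposes, $\circ$ is the entrywise product, and $\exp$ and $\log$ act entrywise. For $\alpha\ge0$ and $\beta>0$, the SNK energy is
$$F(\mathbf K)=\langle \mathbf K,\mathbf D\rangle+\beta\langle \mathbf K,\log \mathbf K\rangle-\alpha\sum_\omega\operatorname{Tr}(\mathbf K\mathbf P_\omega \mathbf K'\mathbf P_\omega'),\tag{1}$$
on nonnegative $n\times n$ matrices whose entries sum to one. Write $T\mathbf K=\frac\alpha\beta\sum_\omega(\mathbf P_\omega \mathbf K\mathbf P_\omega'+\mathbf P_\omega'\mathbf K\mathbf P_\omega)$. The iteration is
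$$\mathbf K^{(0)}\propto\exp(-\mathbf D/\beta),\qquad \mathbf K^{(t+1)}\propto\exp(-\mathbf D/\beta+T\mathbf K^{(t)}),\tag{2}$$
normalized to total mass one.

The Hessian of $F/\beta$ is the form $g\mapsto\sum g^2/\mathbf K-\langle g,Tg\rangle$ on zero-sum matrices. The *index* of a fixed point is the largest dimension of a subspace on which this form is negative definite. We call a fixed point *stable* if its index is zero. Every local minimizer of (1) has positive entries, since $y\log y$ has slope $-\infty$ at zero, and is therefore a stable fixed point.

At a fixed point, the Jacobian of (2) is $g\mapsto \mathbf K\circ(Tg-\langle \mathbf K,Tg\rangle)$. On zero-sum matrices it is self-adjoint for the inner product $\sum g_1g_2/\mathbf K$, with quadratic form $\langle g,Tg\rangle$. The index thus counts its eigenvalues above one, so every linearly stable fixed point is stable in our sense. If all these eigenvalues are below one, the fixed point is a strict local minimizer.

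### 2.2 Block Networks

The images form $k\ge2$ classes $C_1,\dots,C_k$ of size $m$. A *block network* has weights
$$(\mathbf P_\omega)_{x,x'}=\mu_\omega\mathbb 1\{x,x'\text{ in the same class}\}+\nu_\omega,\qquad \mu_\omega,\nu_\omega\ge0,\quad\sum_\omega\mu_\omega\nu_\omega>0.$$
Set
$$\gamma=k\,\frac{\sum_\omega\mu_\omega\nu_\omega}{\sum_\omega\mu_\omega^2},\qquad\lambda=\frac1{1+\gamma}.$$
With one link type, the *homophily* $\lambda$ is the second eigenvalue of the random walk on the network.

In the rest of this section $\alpha>0$. Put $\theta=\frac{2\alpha}\beta\sum_\omega\mu_\omega^2$ and define the $k\times k$ matrices
$$z_{ab}=\theta\sum_{C_a\times C_b}\mathbf K_{x,x'},\qquad w_{ab}=\frac1{m^2}\sum_{C_a\times C_b}e^{-\mathbf D_{x,x'}/\beta}.$$
Let $r_a$ and $c_b$ be the row and column means of $z$. We call $c_b$ the *popularity* of class $b$. Expanding $\mathbf P_\omega\mathbf K\mathbf P_\omega$ shows that, up to a global constant, $T\mathbf K$ equals
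$$h_{ab}=(Hz)_{ab}:=z_{ab}+\gamma(r_a+c_b)$$
on $C_a\times C_b$. Hence (2) induces the map
$$\Psi(z)=\theta\,\frac{w\circ e^{Hz}}{\sum w\circ e^{Hz}}.\tag{3}$$
At a fixed point, a query $x\in C_a$ ranks the images $x'\in C_b$ by the *score*
$$-\mathbf D_{x,x'}+\beta h_{ab}.\tag{4}$$
The links therefore give the query's class a *bonus* $\beta(h_{aa}-h_{ab})$ over class $b$.

Let $\mathbf K[z]$ be the kernel with block masses $z/\theta$ that is proportional to $e^{-\mathbf D/\beta}$ within each block. It is linear in $z$, and all iterates and fixed points have this form. Up to a constant, $\theta F(\mathbf K[z])/\beta$ equals
$$\Phi(z)=\sum_{a,b}z_{ab}\log\frac{z_{ab}}{w_{ab}}-\frac12\langle z,Hz\rangle .\tag{5}$$

### 2.3 Gain of a Stable Solution

The logarithmic mean
$$L(v,u)=\frac{u-v}{\log(u/v)}=\int_0^1u^yv^{1-y}\,dy$$
increases in both arguments, and $L(\lambda)=L(\lambda,1)\in(\lambda,1)$. Write $s_{ab}=\log(w_{aa}/w_{ab})$ for the contrast supplied by the descriptors.

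**Proposition 1** *Consider a stable fixed point on a block network, with arbitrary descriptors. Let $M_a$, $s_a$ and $\pi_a$ be the averages over $b\ne a$ of $\log(z_{aa}/z_{ab})$, $s_{ab}$ and $\gamma(c_a-c_b)$. Then, for all classes $a$ except at most one,*
$$M_a\le\frac{\max\{0,s_a+\pi_a\}}{1-L(\lambda)}.$$

**Proof** See appendix. ■

The terms $\pi_a$ sum to zero, so popularity helps one class only at the expense of others. The proposition rests on the following lemma. Call row $a$ *regular* if all its entries are below one and
$$\frac\gamma k\sum_b\frac{z_{ab}}{1-z_{ab}}\le1.\tag{6}$$
Regular columns are defined in the same way.

**Lemma 2** *A fixed point of index $j$ has at most $j+1$ irregular rows and at most $j+1$ irregular columns.*

**Proof** The Hessian of (5) is
$$\sum_{a,b}\Big(\frac1{z_{ab}}-1\Big)G_{ab}^2-\frac\gamma k\sum_a\Big(\sum_bG_{ab}\Big)^2-\frac\gamma k\sum_b\Big(\sum_aG_{ab}\Big)^2.$$
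Dropping the last term gives a larger form, which is a sum of separate forms, one for each row.

The form of an irregular row has a negative direction. If some $z_{ab}\ge1$, take the indicator of that entry. Otherwise take $G_{ab}=z_{ab}/(1-z_{ab})$. Its value is $Y-\gamma Y^2/k$, where $Y=\sum_bG_{ab}$, and this is negative because (6) fails.

So $N$ irregular rows give a negative definite subspace of dimension $N$. Imposing zero sum removes at most one dimension. Columns are treated identically. ■

Top-ranked retrieval needs bounds for individual competing classes. Suppose that $c_b\ge c_a$ and that $\delta=h_{aa}-h_{ab}$ is positive. At a fixed point, $\log(z_{aa}/z_{ab})=s_{ab}+\delta$, so
$$\delta\le z_{aa}-z_{ab}=L(z_{ab},z_{aa})\,(s_{ab}+\delta).\tag{7}$$
The next two lemmas control the arguments of this mean.

**Lemma 3** *For $0<\lambda<\lambda'<1$ there is $\varepsilon>0$ with the following property. Suppose that $k\ge1/\varepsilon$ and that the off-diagonal entries of $\log w$ differ pairwise by at most $\varepsilon$. Then, at every fixed point of index at most $\varepsilon k$, we have $z_{ab}\le\lambda'$ for every regular row $a$ and every regular column $b\neq a$.*

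**Proof** See appendix. ■

**Lemma 4** *At a global minimizer, the number of classes with $z_{aa}\ge\varepsilon$ is bounded by a constant depending only on $\varepsilon>0$.*

**Proof** See appendix. ■

### 2.4 Attaining the Bound

Diagonal entries near $1$ and off-diagonal entries near $\lambda$ can be reached together, starting from $\mathbf K^{(0)}$.

**Lemma 5** *Fix $\lambda$ and numbers $0<v<\lambda$ and $v<u<1$. Put $s=\log(u/v)-(u-v)>0$. Let $k\to\infty$ with $\theta=k^2v$, and suppose that, up to a common additive term,*
$$\log w_{ab}=s\,\mathbb 1\{a=b\}+o(1)\quad\text{uniformly in }a,b.$$
*For large $k$, iteration (2) converges to a strict local minimizer of (1). At this minimizer, $h_{aa}-h_{ab}=u-v+o(1)$ uniformly in $a\ne b$.*

**Proof** See appendix. ■

## 3. Retrieval Thresholds

### 3.1 Descriptors and Settings

Each class has an independent uniform center $e_a\in\{-1,1\}^p$. Given the centers, all coordinates of all descriptors $\psi(x)\in\{-1,1\}^p$ are independent, with $\mathbb E\psi(x)=\sqrt\rho\,e_a$ for $x\in C_a$. We take
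$$\mathbf D_{x,x'}=\tfrac12\|\psi(x)-\psi(x')\|^2=p-\langle\psi(x),\psi(x')\rangle,$$
so that $\mathbf K^{(0)}$ is Gaussian, as in the experiments of Sahbi and Audibert (2009). Put
$$\Lambda=\sqrt{2p\log n},\qquad\Gamma=\sqrt{2p\log n}-\sqrt{2p\log m}.$$
Relevant images are closer to the query by $\rho p$ on average. The quantity $\Gamma$ is the advantage that irrelevant images gain by being more numerous.

We fix $\lambda\in(0,1)$ and let $n=km\to\infty$ with
$$\frac{\log k}{\log n}\to\kappa\in(0,1),\qquad\frac p{\log n}\to\infty,\qquad\frac{\rho p}\Gamma\to\sigma,\qquad\frac p{\Gamma\log m}\to\tau,\tag{8}$$
where $\sigma,\tau\in[0,\infty)$. It follows that $\Gamma\asymp\Lambda$, $\rho\to0$ and $p=O(\log^3n)$.

Fix $i\ge1$. For each query $x$, take the $i$ images $x'\ne x$ with the largest $\mathbf K_{x,x'}$, breaking ties arbitrarily. The precision $\mathbf{PR}_i(\mathbf K)$ is the fraction of these in the class of $x$, averaged over $x$.

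### 3.2 Ranking

Our main result is the following.

**Proposition 6** *Consider block networks and descriptors satisfying (8).*

*(i) Suppose that $\sigma+\max\{L(\lambda),\tau\}<1$, and let $j_n=o(k)$. The supremum of $\mathbf{PR}_i(\mathbf K)$, over all $\alpha\ge0$, all $\beta>0$ and all fixed points $\mathbf K$ of index at most $j_n$, tends to zero in probability.*

*(ii) Suppose that $\sigma+\max\{L(\lambda),\tau\}>1$. There are deterministic $\alpha_n,\beta_n$ such that, with probability tending to one, (2) converges to a positive definite strict local minimizer $\tilde{\mathbf K}$ with $\mathbf{PR}_i(\tilde{\mathbf K})=1-o(1)$.*

**Proof** See appendix. ■

Part (i) allows both the parameters and the fixed point to be selected with knowledge of the descriptors and the true classes.

**Proposition 7** *In the same setting, if $\sigma<1$, the supremum of $\mathbf{PR}_i$ over all $\alpha\ge0$, $\beta>0$ and all global minimizers of (1) tends to zero in probability. If $\sigma>1$, the context-free minimizer ($\alpha=0$) has precision tending to one in probability.*

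**Proof** See appendix. ■

The randomness enters through one lemma. For $x\ne x'$, define $\xi_{x,x'}$ by
$$\mathbf D_{x,x'}=p-\rho p\,\mathbb 1\{\text{same class}\}-\xi_{x,x'}.$$

**Lemma 8** *Assume (8) and fix $\varepsilon\in(0,1)$. With probability tending to one, $\max|\xi_{x,x'}|\le2\Lambda$ and the following hold.*

*(a) Uniformly in $\beta\ge\varepsilon\Gamma$ and $a\ne b$,*
$$w_{ab}=e^{-(p+o(\Gamma))/\beta},\qquad w_{aa}=\tfrac1m+\big(1-\tfrac1m\big)e^{-(p-\rho p+o(\Gamma))/\beta}.$$

*(b) For all but $o(n)$ queries $x$, every $\xi_{x,x'}$ is at most $\Lambda+\varepsilon\Gamma$, and the $i$ largest values within the class of $x$ are within $\varepsilon\Gamma$ of $\Lambda-\Gamma$.*

*(c) For every set $\mathcal U$ of at least $\varepsilon k$ classes, all but $\varepsilon n$ queries $x$ have an irrelevant image $x'$ in a class of $\mathcal U$ with $\xi_{x,x'}\ge\Lambda-\varepsilon\Gamma$.*

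**Proof** See appendix. ■

The last row of the table in Section 1.2 is elementary.

**Proposition 9** *On a block network with $m>i$ and pairwise distinct descriptors, there are $\alpha,\beta$ such that $\mathbf{PR}_i(\mathbf K^{(1)})=1$.*

**Proof** As $\beta\to0$, $\mathbf K^{(0)}\to\mathbf I/n$. So for some small $\beta$, the matrix $h$ computed from $\mathbf K^{(0)}$ satisfies $h_{aa}-h_{ab}\ge\theta/(2k)$ for all $a\neq b$ and all $\alpha$. The first iterate ranks by (4) with this $h$. Choose $\alpha$ so that $\beta\theta/(2k)>\max\mathbf D$. ■

## 4. Discussion

**Relation to convergence theorems.** Sahbi and Audibert (2009) require $\zeta e^\zeta<1$, where $\zeta$ bounds the row sums of $T$. Wang (2026) requires the compression of $T$ to zero-sum matrices to have Euclidean operator norm below $2$. Under either theorem the limit is the global minimizer, so Proposition 7 applies. In Proposition 6(ii), both quantities are at least $\theta m^2=vn^2$.

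**Two sources of gain.** The term $L(\lambda)$ reflects amplification of the descriptor signal, and it uses the nonlinearity of (2). In the weak-contrast limit $u\downarrow v$ of Lemma 5, the ratio $(u-v)/s$ tends to $v/(1-v)$, which gives only the threshold $\sigma=1-\lambda$. For $\lambda=1/2$ and $\tau=0$ this is $0.5$, while the true threshold is about $0.279$. The term $\tau$ comes from the self-similarities $\mathbf K_{x,x}$, which the links spread over the class of $x$. When $\tau>1$, even pure-noise descriptors suffice.

**Other networks.** Our thresholds are asymptotic and concern noiseless weighted block networks. We do not prove them for randomly sampled 0/1 links. The logarithmic mean does, however, bound the share of context more generally, for kernels with uniform marginals.

**Proposition 10** *Suppose there is one link type, with $\mathbf P$ symmetric, stochastic and positive semidefinite, and with second eigenvalue $\lambda\in(0,1)$. Let $\mathbf K$ be a stable fixed point with uniform row and column sums, and let $\mathbf U$ have all entries $n^{-2}$. The symmetrized relative entropy $J=\langle\mathbf K-\mathbf U,\log\mathbf K\rangle$ and its context part $E=\langle\mathbf K-\mathbf U,T\mathbf K\rangle$ satisfy*
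$$E\le L(\lambda+E/4,\,1+E/4)\,J.$$

**Proof** Here $T$ is positive semidefinite and $T\mathbf U$ is constant, so $E\ge0$. We may assume $E>0$. For any matrix $g_0$, let $g=\mathbf K\circ(Tg_0-\langle\mathbf K,Tg_0\rangle)$. Stability gives $\langle g,Tg\rangle\le\operatorname{Var}_{\mathbf K}(Tg_0)=\langle g,Tg_0\rangle$. By Cauchy–Schwarz,
$$\operatorname{Var}_{\mathbf K}(Tg_0)\le\langle g_0,Tg_0\rangle .$$
Taking $g_0=\mathbf K-\mathbf U$ shows that $f=T(\mathbf K-\mathbf U)$ has $\operatorname{Var}_{\mathbf K}f\le E$. Taking $g_0=\phi\mathbf 1'$, with $\mathbf P\phi=\lambda\phi$, gives $(2\alpha/\beta)\lambda\le n^2$. Since $\mathbf K-\mathbf U$ has zero row and column sums,
$$\operatorname{Var}_{\mathbf U}f\le(2\alpha/\beta)\lambda^2E/n^2\le\lambda E.$$

We now integrate the Hammersley–Chapman–Robbins bound along $\mathbf K_y=\mathbf U+y(\mathbf K-\mathbf U)$, following Nishiyama and Sason (2020):
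$$J=\int_0^1\sum\frac{(\mathbf K-\mathbf U)^2}{\mathbf K_y}\,dy\ge\int_0^1\frac{E^2\,dy}{\operatorname{Var}_{\mathbf K_y}f}\ge\int_0^1\frac{E\,dy}{(1-y)\lambda+y+y(1-y)E}.$$
Bounding $y(1-y)$ by $1/4$ gives the claim. ■

## 5. Conclusion

For the block networks and descriptors studied here, the best stable SNK has the threshold $\sigma+\max\{L(\lambda),\tau\}=1$, and the original iteration attains it. Global minimization loses this gain, while stopping after one step avoids the limitation. Whether a similar threshold holds for sparse random networks remains open.

## Appendix

**Proof [Proof of Proposition 1]** By Lemma 2, it suffices to treat a regular row $a$ with $M_a>0$. Let $v$ be the geometric mean of the $z_{ab}$ for $b\ne a$. Then $M_a=\log(z_{aa}/v)$ and $v<z_{aa}<1$.

The function $e^y/(1-e^y)$ is convex and increasing for $y<0$. Jensen's inequality and (6) give $v/(1-v)\le1/\gamma$, that is, $v\le\lambda$. By the fixed-point equation and the arithmetic-geometric mean inequality,
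$$M_a-s_a-\pi_a\le z_{aa}-v=L(v,z_{aa})M_a\le L(\lambda)M_a.\qquad■$$

**Proof [Proof of Lemma 3]** Implied constants depend only on $\lambda$. With $\varphi(y)=\log y-y$, the fixed-point equation reads
$$\varphi(z_{ab})=\text{const}+\log w_{ab}+\gamma(r_a+c_b).\tag{9}$$

We first show that regular columns have nearly equal popularity. Take distinct regular columns $b,b'$ with $\eta=\gamma(c_b-c_{b'})\ge0$. For $a\notin\{b,b'\}$, put $d_a=z_{ab}-z_{ab'}$. By (9) and Taylor's formula,
$$\eta+\varepsilon\ge\varphi(z_{ab})-\varphi(z_{ab'})=\frac{1-z_{ab}}{z_{ab}}\,d_a+\frac{d_a^2}{2y^2}$$
for some $y$ between the two entries. When $d_a>0$, we have $y\le z_{ab}$. Since $z_{ab}(1-z_{ab})\le1/4$, it follows in all cases that
$$d_a+2(d_a)_+^2\le\frac{z_{ab}}{1-z_{ab}}(\eta+\varepsilon).$$

Multiply by $\gamma/k$ and sum over $a\notin\{b,b'\}$. The right side is at most $\eta+\varepsilon$, by regularity of column $b$. The linear terms on the left total at least $\eta-2\gamma/k$, since the two omitted differences are below one. Hence
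$$\frac1k\sum_{a\notin\{b,b'\}}(d_a)_+^2\le\frac{\varepsilon}{2\gamma}+\frac1k=O(\varepsilon).$$
By Cauchy–Schwarz, $\eta\le2\gamma/k+\frac\gamma k\sum(d_a)_+=O(\sqrt\varepsilon)$.

Now fix a regular row $a$. By (9), the values $\varphi(z_{ab})$ over regular columns $b\ne a$ differ by $O(\sqrt\varepsilon)$. On $(0,1]$ we have $\varphi'\ge0$ and $\varphi''\le-1$, so $|\varphi(y)-\varphi(y')|\ge(y-y')^2/2$. These entries $z_{ab}$ therefore differ by $O(\varepsilon^{1/4})$.

By Lemma 2 there are at least $(1-3\varepsilon)k$ of them, so (6) forces one to be at most $\lambda+O(\varepsilon)$. All of them are then at most $\lambda+O(\varepsilon^{1/4})$, which is below $\lambda'$ for small $\varepsilon$. ■

**Proof [Proof of Lemma 4]** We use the condensation mechanism familiar from the mean-field Potts model (Wu, 1982). Let $\mathcal A$ be the set of classes with $z_{aa}\ge\varepsilon$ whose row and column are both regular. By Lemma 2, regularity excludes at most two classes. Assume $\mathcal A\ne\emptyset$ and put $Y=\sum_{a\in\mathcal A}z_{aa}$.

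Obtain $z^\circ$ by setting these diagonal entries to zero. Obtain $\tilde z$ from $z^\circ$ by placing the mass $Y$ at one of them with the largest $w_{aa}$. From $z$ to $\tilde z$, the first term of (5) increases by at most $Y\log(Y/\varepsilon)$.

The form $q(z)=\frac12\langle z,Hz\rangle$ is convex and has nonnegative coefficients. For $a\in\mathcal A$, regularity bounds each of $z_{aa}$, $\gamma r_a$ and $\gamma c_a$ by one. Hence
$$q(z)-q(z^\circ)\le\sum_{a\in\mathcal A}z_{aa}h_{aa}\le3Y,\qquad q(\tilde z)-q(z^\circ)\ge Y^2/2.$$
Global minimality forces $Y/2\le3+\log(Y/\varepsilon)$. This bounds $Y$, and $|\mathcal A|\le Y/\varepsilon$. ■

**Proof [Proof of Lemma 5]** We use the entrywise maximum norm and its operator norm. A bar denotes the mean of all entries. Then
$$\Psi(z)=v\,\frac{w\circ e^{Hz}}{\overline{w\circ e^{Hz}}},\qquad d\Psi(z)G=\Psi(z)\circ\Big(HG-v^{-1}\,\overline{\Psi(z)\circ HG}\Big).$$
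As $\|H\|\le1+2\gamma$, both maps are bounded and Lipschitz on bounded sets, uniformly in $k$.

*The initial steps.* Let $z\{y\}$ have $y$ on the diagonal and $v$ elsewhere. The matrix $Hz\{y\}$ differs from $z\{y\}$ by a constant, so
$$\Psi(z\{y\})=z\{f(y)\}+o(1),\qquad f(y)=ve^{s+y-v}=ue^{y-u}.$$
We have $f(u)=u$ and $y<f(y)<u$ for $0<y<u$. Also $z^{(0)}=\Psi(z\{v\})$. Thus, for any fixed radius, some fixed iterate lies within that radius of $z^*=z\{u\}$ for all large $k$.

*Local contraction.* Let $\mathsf R$ and $\mathsf C$ replace each entry by its row mean and its column mean, respectively. Let $\Delta$ keep only the diagonal. The operator $H_0G=HG-\overline{HG}$ equals
$$H_0=(I-\mathsf R)(I-\mathsf C)+\lambda^{-1}(\mathsf R+\mathsf C-2\mathsf{RC}).$$
The two projections in this expression have product zero and norms at most $4$. Hence $\|(vH_0)^N\|\le8(v/\lambda)^N$.

We have $d\Psi(z^*)=A+o(1)$, where $A=vH_0+(u-v)\Delta H_0$. Since $H_0\Delta=\Delta+O(1/k)$, also $A\Delta=u\Delta+O(1/k)$. The identity
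$$A^N=(vH_0)^N+(u-v)\sum_{l=0}^{N-1}A^l\Delta H_0(vH_0)^{N-1-l}$$
now gives
$$\limsup_{k\to\infty}\|A^N\|\le C N\max\{u,v/\lambda\}^{N-1},$$
with $C$ independent of $N$. Fix $N$ making this less than $1/4$.

By the uniform Lipschitz bounds and $\Psi(z^*)=z^*+o(1)$, there is a closed ball of fixed radius around $z^*$ that, for large $k$, $\Psi^N$ maps into itself with derivative of norm at most $1/2$. Its unique fixed point there is $\tilde z=z^*+o(1)$. The point $\Psi(\tilde z)$ is also in the ball and fixed by $\Psi^N$, so it equals $\tilde z$. The iteration enters the ball and therefore converges to $\tilde z$.

*The limit.* The formula for $h$ follows from $\tilde z=z^*+o(1)$. The map (2) factors as $\mathbf K\mapsto z\mapsto\mathbf K[\Psi(z)]$. So the nonzero eigenvalues of its Jacobian are eigenvalues of $d\Psi(\tilde z)$, and they have modulus below one. By Section 2.1, the limit is a strict local minimizer. ■

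**Proof [Proof of Lemma 8]** A centered sum $X$ of $p$ independent signs satisfies $\mathbb Ee^{yX}\le e^{py^2/2}$ (Hoeffding, 1963). Consequently $\Pr(|X|>2\Lambda)\le2n^{-4}$. Averaging over a centered Gaussian $y$ of variance $1/(2p)$ also gives $\mathbb Ee^{X^2/(4p)}\le\sqrt2$.

Call $x$ *typical* if
$$\big|\langle\psi(x),e_b\rangle-\sqrt\rho\,p\,\mathbb 1\{x\in C_b\}\big|\le2\Lambda\quad\text{for all }b.$$
With probability tending to one, all images are typical, all $|\xi_{x,x'}|\le2\Lambda$, and $|\langle e_a,e_b\rangle|\le2\Lambda$ for all $a\ne b$. We condition on centers for which this event has conditional probability $1-o(1)$.

*(a)* The conditional mean of each $\xi$ is at most $2\rho\Lambda$ in absolute value. Let $\xi^\circ$ be the centered variable, and let $V$ be the mean of $(\xi^\circ)^2$ over the pairs $x\ne x'$ in one block.

As in Hoeffding's treatment of U-statistics, $V$ is an average of means over $m'=\lfloor m/2\rfloor$ disjoint, hence independent, pairs. Jensen's inequality gives $\mathbb Ee^{m'V/(4p)}\le2^{m'/2}$, so $\Pr(V>4p)\le(\sqrt2/e)^{m'}$. By a union bound, with probability tending to one the mean of $|\xi|$ in every block is at most $\eta=2\sqrt p+2\rho\Lambda=o(\Gamma)$.

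For $\beta\ge\varepsilon\Gamma$, the ratios $|\xi|/\beta$ are bounded by a constant $C$. Each block mean of $e^{\xi/\beta}$ thus lies between $e^{-\eta/\beta}$ and $1+e^C\eta/\beta$. Adding the terms $x=x'$ proves (a).

*(b)* Condition also on a typical $\psi(x)$. The variables $\xi_{x,x'}$, for $x'\ne x$, are then independent, with means $O(\sqrt\rho\Lambda)=o(\Lambda)$. Each is a shifted sum of $p$ independent signs of variance $1-\rho$. Since $(\log n)/\Lambda\to0$, Taylor expansion gives
$$\log\mathbb E\exp\big(y(\log n)\,\xi_{x,x'}/\Lambda\big)=\big(y^2/4+o(1)\big)\log n\quad\text{for each }y\in\mathbb R.$$
When such a limit is finite and differentiable everywhere, the Gärtner–Ellis theorem gives large deviations with its Legendre transform as rate (Dembo and Zeitouni, 1998, Theorem 2.3.6). So, for fixed $t>0$,
$$\Pr(\xi_{x,x'}\ge t\Lambda)=n^{-t^2+o(1)}.\tag{10}$$
This is uniform, because it holds along every sequence of admissible conditionings.

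The class of $x$ contains $n^{1-\kappa+o(1)}$ images. Apply (10) just above and just below $t=\sqrt{1-\kappa}$, and just above $t=1$. Each query then fails (b) with probability $o(1)$, and Markov's inequality concludes.

*(c)* Choose $t\in(0,1)$ and $d$ such that $t\Lambda\ge\Lambda-\varepsilon\Gamma$ for large $n$ and
$$1-t^2<d<(1-\kappa)/2.$$
Split every class into two nearly equal halves, with unions $X_1$ and $X_2$. It suffices to bound the number of failing queries in $X_1$ by $\varepsilon n/2$, and then exchange the halves.

Call $x\in X_1$ and $x'\in X_2$ *close* if their classes differ and $\xi_{x,x'}\ge t\Lambda$. Call $x'$ *heavy* if it is close to more than $n^d$ queries. Given a typical $\psi(x')$, this count is a sum of independent indicators with mean at most $n^{1-t^2+o(1)}$. By Chernoff's bound, it exceeds $n^d$ with probability at most $e^{-n^d}$ for large $n$. So a heavy image exists with probability $o(1)$.

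Now condition on the descriptors of $X_1$. With probability tending to one, they are all typical, and a heavy image exists with conditional probability $o(1)$. Let $f_{\mathcal U}$ count the queries in $X_1$ that are close to no non-heavy image of $X_2$ in a class of $\mathcal U$. Each query has at least $(\varepsilon k-1)m'$ independent candidates. By (10), $\mathbb Ef_{\mathcal U}=o(n)$ uniformly in $\mathcal U$.

Changing one descriptor of $X_2$ changes $f_{\mathcal U}$ by at most $n^d$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\big(f_{\mathcal U}>\mathbb Ef_{\mathcal U}+\varepsilon n/4\big)\le\exp\Big(-\frac{2(\varepsilon n/4)^2}{n\cdot n^{2d}}\Big).$$
Since $1-2d>\kappa$, a union bound over the $2^k$ sets $\mathcal U$ finishes the proof. ■

**Proof [Proof of Proposition 6(i)]** The hypothesis is equivalent to
$$\sigma+\max\Big\{\frac{\sigma L(\lambda)}{1-L(\lambda)},\ \tau\Big\}<1.$$
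Choose $\lambda'\in(\lambda,1)$ close to $\lambda$, and any sufficiently small $\varepsilon<1/(2i)$, so that
$$\sigma+B+2\varepsilon<1,\qquad B=\max\Big\{\tau+\varepsilon,\ \frac{(\sigma+\varepsilon)L(\lambda')}{1-L(\lambda')}\Big\}.$$
Work on the event of Lemma 8, with $n$ large. All estimates below are uniform in the parameters and the fixed point. We take $\alpha>0$. When $\alpha=0$ all bonuses vanish, and the second step applies with arbitrary disjoint sets of classes.

*Step 1: the bonus is bounded.* We claim that
$$\beta(h_{aa}-h_{ab})\le B\Gamma\tag{11}$$
whenever row $a$ and column $b\ne a$ are regular and $c_b\ge c_a$. We may assume that the left side is positive. If $\beta\le(\tau+\varepsilon)\Gamma$, the claim follows from (7) and $z_{aa}<1$.

Otherwise, Lemma 8(a) gives
$$\beta s_{ab}\le\rho p+o(\Gamma)+\beta\log\Big(1+\frac{e^{p/\beta}-1}m\Big)\le\rho p+o(\Gamma)+\frac{pe^{p/\beta}}m.$$
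By (8), the last term is at most $p\,m^{-\varepsilon/(\tau+\varepsilon)+o(1)}=o(1)$. Thus
$$\beta s_{ab}\le(\sigma+\varepsilon)\Gamma\quad\text{whenever }\beta>(\tau+\varepsilon)\Gamma.\tag{12}$$
In this range, the off-diagonal entries of $\log w$ differ by $o(1)$. Lemma 3 gives $z_{ab}\le\lambda'$, so $L(z_{ab},z_{aa})\le L(\lambda')$. Now (7) and (12) yield (11).

*Step 2: popular classes fill the top of the list.* Take the $i\lceil\varepsilon k\rceil$ most popular regular columns and split them into equal sets $\mathcal U_1,\dots,\mathcal U_i$. Discard the queries whose class is in one of these sets or has an irregular row or column. Discard also those failing Lemma 8(b), or failing Lemma 8(c) for some $\mathcal U_l$. By Lemma 2, at most $(2i\varepsilon+o(1))n$ queries are discarded.

For a remaining query in $C_a$, every relevant image has score at most
$$-p+\rho p+\Lambda-\Gamma+\varepsilon\Gamma+\beta h_{aa}.$$
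Every class in the sets $\mathcal U_l$ is at least as popular as $a$. By (11), each set contains an irrelevant image with score at least
$$-p+\Lambda-\varepsilon\Gamma+\beta h_{aa}-B\Gamma.$$
The second quantity exceeds the first by $(1-\sigma-B-2\varepsilon-o(1))\Gamma>0$. So this query has no relevant image among its top $i$. Hence $\mathbf{PR}_i\le2i\varepsilon+o(1)$, and $\varepsilon$ is arbitrarily small. ■

**Proof [Proof of Proposition 6(ii)]** In Lemma 5, $(u-v)/s\to L(\lambda)/(1-L(\lambda))$ as $(u,v)\to(1,\lambda)$, and $u-v\to1$ as $(u,v)\to(1,0)$. We can therefore fix admissible $u,v$ with
$$\sigma+B>1,\qquad B=(u-v)\max\{\sigma/s,\tau\}>0.$$
For large $n$, define $\beta$ by
$$e^{\rho p/\beta}+e^{p/\beta}/m=e^s.$$
A solution exists because the left side decreases from infinity to $1+1/m$. Each summand is at most $e^s$, so
$$\beta\ge\max\Big\{\frac{\rho p}s,\frac p{\log m+s}\Big\}=\big(\max\{\sigma/s,\tau\}+o(1)\big)\Gamma.$$
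Choose $\alpha$ so that $\theta=k^2v$, and work on the event of Lemma 8 with a small $\varepsilon$.

Part (a) of that lemma gives $e^{p/\beta}w_{ab}=1+o(1)$ for $a\neq b$, and $e^{p/\beta}w_{aa}=e^s+o(1)$. By Lemma 5, the iteration converges to a strict local minimizer, and every bonus is at least $(B-o(1))\Gamma$. By part (b), for all but $o(n)$ queries, the $i$ best relevant images beat every irrelevant image by at least $(\sigma+B-1-2\varepsilon-o(1))\Gamma>0$.

Positive definiteness follows from the argument of Sahbi and Audibert (2009, Proposition 3). The descriptors are distinct, since $p-\rho p-2\Lambda>0$, so the Gaussian matrix $e^{-\mathbf D/\beta}$ is positive definite. The map $T$ preserves positive semidefiniteness. By Schur's product theorem, (2) sends positive semidefinite kernels to positive definite ones. The limit is positive semidefinite and equals its own image, so it is positive definite. ■

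**Proof [Proof of Proposition 7]** Let $\sigma<1$ and take $\varepsilon$ small. By Lemma 4, all but a bounded number of classes have $z_{aa}<\varepsilon$. For such a class and $c_b\ge c_a$, (7) shows that a positive $\delta=h_{aa}-h_{ab}$ satisfies
$$\delta\le\varepsilon\quad\text{and}\quad\delta\le\varepsilon(s_{ab}+\delta).$$
Use the first bound when $\beta\le(\tau+\varepsilon)\Gamma$, and the second together with (12) otherwise. This gives (11) with
$$B=\max\Big\{\varepsilon(\tau+\varepsilon),\ \frac{\varepsilon(\sigma+\varepsilon)}{1-\varepsilon}\Big\}.$$
For small $\varepsilon$ we have $\sigma+B+2\varepsilon<1$. Step 2 of the proof of Proposition 6(i) then applies, with the exceptional classes also discarded. The case $\sigma>1$, $\alpha=0$ follows directly from Lemma 8(b). ■
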